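# How Much Does Fair Post-Processing Overfit? Sharp Rates for Two Classes and a Barrier at Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-in post-processing enforces $K$ fairness constraints on a sample of size $N$ and relies on them to carry over to the population. For the softmax post-processor at temperature $\tau$, Zhang et al. (2026) bound the violation by a multiple of $1/(\tau\sqrt N)$ and obtain an $N^{-1/4}$ rate after tuning. Uniform convergence gives $\sqrt{K/N}$ instead. We ask (i) *how far these guarantees can be improved*, and (ii) *whether the answer depends on the number of classes*. For two classes, we prove that the worst-case violation is
$$N^{-1/2}+\min\{K/N,\ 1/(\tau\sqrt N),\ 1\}$$
up to logarithmic factors, with no margin, continuity or conditioning assumption. Thus $\sqrt N$ constraints cost essentially no more than one, while the factor $1/\tau$ and the exponent $1/4$ are both attained once there are enough constraints. For three classes the improvement fails: we construct a demographic parity instance with violation $\sqrt{K/(N\log N)}$. A zero-temperature version of the upper bound also sharpens the group-wise coverage guarantee of quantile regression.

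## 1 Introduction

Fairness audits often cover many overlapping groups, each of which contributes its own constraints. A common way to meet them is to leave the trained model unchanged and shift its scores by a linear combination of group-membership scores (Chen et al., 2024; Xian & Zhao, 2024). The coefficients are the Lagrange multipliers of the constrained problem on a calibration sample. Zhang et al. (2026) add an entropic regularizer to this recipe, so that the multi-class solution is a softmax and the dual is smooth.

The fitted classifier meets every constraint on the sample, so its population violation is due to overfitting. Existing analyses control overfitting simultaneously for all multipliers. This is a safe bound, but *it does not tell us how much the fitted multipliers actually overfit*. Curvature arguments do not settle the question, because the Hessian of the dual can be arbitrarily ill-conditioned.

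These analyses also give the same rate for two classes and for three. *They cannot show whether multi-class calibration is statistically harder than binary calibration.*

We address both points. Our contributions are the following.

- **A second-order upper bound.** For two classes the violation is $\widetilde O(N^{-1/2}+K/N)$ at every temperature in $[1/N,1]$. The sample size needed for error $\epsilon$ falls from $K/\epsilon^2$ to $\widetilde O(K/\epsilon+1/\epsilon^2)$.
- **A matching lower bound.** We determine the joint dependence on $N$, $K$ and $\tau$ up to logarithms. With $K\ge N^{3/4}$, no choice of temperature improves on $N^{-1/4}$.
- **A separation.** For three classes, the minimum of $K/N$ and $1/(\tau\sqrt N)$ must be replaced by at least their geometric mean, in the range where $K/N$ is the smaller. At $K=\sqrt N$ and $\tau=N^{-1/2}$, the violation is $\widetilde O(N^{-1/2})$ for two classes and can be $\widetilde\Omega(N^{-1/4})$ for three.

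## 2 Related Work

**Fair post-processing.** Xian & Zhao (2024) fit the multipliers by an empirical linear program and obtain a sampling error of order $\sqrt{K/N}$ by uniform convergence. Theorem 5.6 of Zhang et al. (2026) treats the entropic estimator, with constants polynomial in $K$. Chzhen et al. (2025) apply a stochastic gradient method to the entropic dual and reach nearly $N^{-1/2}$ for a fixed set of constraints. Their output is not the empirical minimizer studied here.

**Coverage of quantile regression.** Bai et al. (2021) identify a coverage bias of order $K/N$ asymptotically, in a Gaussian linear model. Gibbs et al. (2025) obtain $K/N$ on average over the sample, for a procedure that refits at each test point. For a single fit, Duchi (2025) proves a distribution-free, high-probability bound of order $\sqrt{K\log N/N}$, uniformly over the span of the features.

**Empirical minimization.** Carmon et al. (2024) show that empirical minimizers of convex Lipschitz losses need $\widetilde O(K/\epsilon+1/\epsilon^2)$ samples for a small excess *value*. Fairness violation is a *gradient* of the dual, and gradients behave differently (Foster et al., 2019; Areces et al., 2026). The idea that overfitting is measured by the total influence of observations on their own fitted values is classical (Efron, 2004).

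## 3 Preliminaries

**Notation.** Let $\mu$ be the law of $X$ and $\hat\mu$ the empirical law of $N\ge3$ independent draws. We write $\mu f$ for the mean of $f$, $\mathbf e_y$ for a basis vector, and $\eta_y(x)=\mathbb P(Y=y\mid X=x)$. A classifier $h:\mathcal X\to\Delta_m$ has risk $\mathcal R(h)=1-\mu\langle\eta,h\rangle$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(KN)$.

**Fairness constraints.** Constraint $k\in[K]$ consists of a class $y_k$ and a score $s_k:\mathcal X\to[-1,1]$ with $\mu s_k=0$. It requires
$$|\mathscr D_k(h)|\le\xi,\qquad \mathscr D_k(h):=\mu(s_kh_{y_k}).$$
Its empirical version is $\widehat{\mathscr D}_k$. The usual criteria have this form after the scores and $\xi$ are divided by a common bound.

| Criterion | Score $s(x)$ for predicted class $y$ |
|---|---|
| Demographic parity (DP) | $\mathbb P(A=a\mid x)/\mathbb P(A=a)-1$ |
| Equalized odds | $\mathbb P(A=a,Y=y'\mid x)/\mathbb P(A=a,Y=y')-\eta_{y'}(x)/\mathbb P(Y=y')$ |
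| Equal opportunity | The previous row with $y'=y$ |

Conversely, every such score arises from DP. If $A\in\{\pm1\}$ has $\mathbb E[A\mid X]=s(X)$, then $A$ is balanced and
$$\mathbb P(\widehat Y=y\mid A=\pm1)-\mathbb P(\widehat Y=y)=\pm\mu(sh_y).$$
A *DP instance* imposes parity for several balanced binary attributes of this kind.

**The plug-in estimator.** Put $\beta^\lambda=\eta-\sum_k\lambda_ks_k\mathbf e_{y_k}$ and $h^\lambda=\operatorname{softmax}(\beta^\lambda/\tau)$. The estimator of Zhang et al. (2026, Corollary 5.4) is $\hat h=h^{\hat\lambda}$, where
$$\hat\lambda\in\arg\min_{\|\lambda\|_1\le B}\ \tau\,\hat\mu\Big[\log\sum_ye^{\beta_y^\lambda/\tau}\Big]+\xi\|\lambda\|_1. \tag{1}$$
We take $\eta$ and the scores as given, which isolates the sampling error. Any measurable choice of minimizer is allowed. We fix $\xi\in(0,1/10]$ and $B\ge2/\xi$. The constants $c,C,N_0$ depend only on these two numbers.

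**Two classes.** When $m=2$, we have $\mu(sh_2)=-\mu(sh_1)$. We therefore write every constraint on class 1, both in the population problem and in (1). With $s=(s_1,\dots,s_K)$ and $\gamma=\eta_1-\eta_2$, the classifier is described by
$$p^\lambda:=h_1^\lambda=\frac1{1+e^{-z^\lambda}},\qquad z^\lambda=\frac{\gamma-\langle s,\lambda\rangle}{\tau},\qquad \hat p:=p^{\hat\lambda}.$$

**Performance metrics.** Let $\mathcal R^*$ be the optimal risk under the population constraints. The violation and the overall error are
$$\mathcal V(h)=\max_k\,(|\mathscr D_k(h)|-\xi)_+,\qquad \operatorname{Err}(h)=\max\{\mathcal V(h),\ \mathcal R(h)-\mathcal R^*\}.$$

## 4 Overfitting with Two Classes

The proofs for this section are in Appendix A. The main step is a bound for one test function.

**Theorem 4.1.** *Let $m=2$, $\tau\in[1/N,1]$ and $g:\mathcal X\to[-1,1]$. With probability at least $1-\delta$,*
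$$|(\mu-\hat\mu)(g\hat p)|\le C\Big(\frac1{\sqrt N}+\frac{K\log N}{N}\Big)\log\frac N\delta .$$

**Proof Sketch.** Draw $2N$ points and view the optimal value of (1) as a function of their weights. This function is concave on a cube whose vertices are subsamples. Restrict it to a random face and add a random linear term. The two exponential moments of the generalization gap then become, up to constants, the expected numbers of vertices that are local maxima and local minima.

Concavity allows only one strict local maximum. A spanning-tree argument shows that each extra local minimum requires a saddle on an edge. The chance of a saddle on an edge is governed by the influence of one observation on its own prediction. These influences sum to $O(K\log N)$ on every subsample. ∎

**Corollary 4.2.** *Let $m=2$ and $\tau\in[1/N,1]$. With probability at least $1-\delta$, we have $\mathcal V(\hat h)\le\Gamma$ and $\mathcal R(\hat h)-\mathcal R^*\le\tau+B\Gamma$, where*
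$$\Gamma=C\Big(\frac1{\sqrt N}+\min\Big\{\frac{K\log N}N,\frac1{\tau\sqrt N}\Big\}\Big)\log\frac{KN}\delta .$$

At zero temperature a shorter argument gives better logarithms. For $\alpha\in[0,1]$, let $\ell_\alpha(z)=(1-\alpha)z_++\alpha(-z)_+$.

**Theorem 4.3.** *Let $s(X)\in[-1,1]^K$, not necessarily centered, and let $\gamma(X)$ be any real variable whose conditional law given $s(X)$ has no atoms. For any $\xi\ge0$, let $\hat\lambda$ be the minimizer of least Euclidean norm of*
$$\hat\mu\,\ell_\alpha(\gamma-\langle s,\lambda\rangle)+\xi\|\lambda\|_1,\qquad\lambda\in\mathbb R^K,$$
*and put $\hat p=\mathbb I\{\gamma>\langle s,\hat\lambda\rangle\}$. With probability at least $1-\delta$,*
$$\max_k\big|\mu[s_k(\hat p-\alpha)]\big|\le\xi+\frac{3K}N+C\sqrt{\frac{\log(KN/\delta)}N},$$
*where $C$ is absolute.*

**Example 4.4.** Taking $\alpha=0$ and adding independent continuous noise to $\eta_1-\eta_2$ gives a binary linear-programming post-processor of the type used by Xian & Zhao (2024). Alternatively, take $\xi=0$, let $\gamma$ be a nonconformity score, and let the $s_k$ be indicators of overlapping groups. Quantile regression then has coverage error $\widetilde O(K/N+N^{-1/2})$ in all listed groups of constant probability.

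## 5 Lower Bounds

The proofs for this section are in Appendix B.

### 5.1 Two Classes

**Theorem 5.1.** *Let $N\ge N_0$, $K\ge2$ and $0<\tau_0\le\log^{-2}N$. There is a two-class DP instance with at most $K$ constraints such that the following hold.*

1. *With probability at least $1/3$, simultaneously for all $\tau\le\tau_0$,*
$$\mathcal V(\hat h)\ge c\Big(\frac1{\sqrt N}+\min\Big\{\frac KN,\ \frac1{\tau_0\sqrt N},\ \frac1{\log N}\Big\}\Big).$$
2. *For every sample and every $\tau\ge\tau_0$, $\operatorname{Err}(\hat h)\ge c\tau_0$.*

**Corollary 5.2.** *Let $m=2$ and $K\ge2$. For $1/N\le\tau\le\log^{-2}N$, the worst-case expected violation is*
$$\widetilde\Theta\big(N^{-1/2}+\min\{K/N,\ 1/(\tau\sqrt N),\ 1\}\big).$$
*Under the best rule for choosing $\tau$, even one that uses the sample, the worst-case expected error is*
$$\widetilde\Theta\big(N^{-1/2}+\min\{K/N,\ N^{-1/4}\}\big).$$

*Proof.* Combine Corollary 4.2 at $\delta=1/N$ with Theorem 5.1. For the first claim, take $\tau_0=\tau$. For the second, take $\tau\in\{N^{-1/2},N^{-1/4}\}$ in the upper bound and $\tau_0=N^{-1/4}$ in the lower bound. ∎

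### 5.2 Three Classes

**Theorem 5.3.** *Let $N\ge N_0$, $N^{-1/2}\log N\le\tau_0\le\log^{-2}N$ and $12\le K\le\sqrt N/\tau_0$. There is a three-class DP instance with at most $K$ constraints such that, with probability at least $1/3$, simultaneously for all $\tau\le\tau_0$,*
$$\mathcal V(\hat h)\ge c\sqrt{\frac KN\cdot\frac1{\tau_0\sqrt N}} .$$
*Part 2 of Theorem 5.1 also holds for this instance. Both statements remain true if the constraints on class 3 are dropped.*

The smallest permitted $\tau_0$ gives violation $c\sqrt{K/(N\log N)}$, so the uniform convergence rate is attained up to logarithms. Tuning does not close the gap with two classes. At $K=\sqrt N$, taking $\tau_0=N^{-1/3}$ forces error $\Omega(N^{-1/3})$ at every temperature.

**Proof Sketch.** We use many pairs of points, each undecided between classes 1 and 2. On each pair, the class-1 and class-2 constraints impose two linear equations. Because $h_1+h_2=1$ there, the equations can be made nearly parallel, at angle about $\rho$, while their right-hand sides carry different sampling errors. Solving them magnifies the noise by $1/\rho$. Each pair then contributes a bias of order $1/(N\rho)$, and all these biases have the same sign. ∎

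## 6 Discussion

**Relation to previous work.** Corollary 5.2 shows that the $N^{-1/4}$ rate of Zhang et al. (2026) improves for two classes when $K\ll N^{3/4}$, and that it is the best rate free of $K$. Theorem 4.3 does not conflict with the optimality statements in Duchi (2025), which concern a whole linear space of weight functions rather than a finite list.

Several of our tools adapt known ideas. Lemma A.3 is a Lewis-weight argument (Lewis, 1978), and related bounds for Huber-type losses appear in Musco et al. (2022) and Jambulapati et al. (2024). Lemma A.2 is an offset bound in the style of Liang et al. (2015). Lemma A.5 is an elementary Morse inequality. The proof of Theorem 4.3 resembles counting arguments for unique sink orientations (Szabó & Welzl, 2001).

**Scope.** The proof of Theorem 4.1 allows any offset $\gamma$ and does not use $\mu s_k=0$. It therefore covers scores fitted on separate data, and any number of classes when only one class is constrained. It does not cover scores estimated from the calibration sample, or a binary implementation that retains a second empirical copy of each constraint on class 2. The lower bounds concern the estimator (1). They are not minimax bounds over all algorithms.

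## 7 Conclusion

With two classes, plug-in post-processing overfits by $K/N$ beyond ordinary sampling noise, and we have determined up to logarithms how the temperature limits this effect. With three classes, constraints on different outputs can magnify each other's noise, and the violation can reach $\sqrt{K/N}$ up to logarithms. The exact logarithmic factors remain open.

## A Proofs for Section 4

### A.1 Notation and Useful Lemmas

Fix points $x_1,\dots,x_M$ with $M=2N$. Subscripts $i,j$ denote evaluation at these points, so in this appendix $s_i=s(x_i)\in\mathbb R^K$. Let $\sigma$ be uniform on $\{0,1\}^M$ and put $\varepsilon_i=2\sigma_i-1$.

**Lemma A.1 (Symmetrization).** *Let $|g|\le1$. Suppose that for almost every $x_1,\dots,x_M$ there is a set of $\sigma$ of probability at least $1-\delta'$ with the following property: if $\sigma$ lies in the set, has $N$ ones, and $\hat p$ is fitted on the selected points, then $|\sum_i\varepsilon_ig_i\hat p_i|\le a$. Then*
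$$\mathbb P\big(|(\mu-\hat\mu)(g\hat p)|>a/N+2/\sqrt N\big)\le4\sqrt N\delta' .$$

*Proof.* Draw a second sample with empirical law $\hat\mu'$. Given the first sample, Chebyshev's inequality gives $|(\mu-\hat\mu')(g\hat p)|\le2/\sqrt N$ with probability at least $1/2$. So the probability in question is at most $2\,\mathbb P(N|(\hat\mu-\hat\mu')(g\hat p)|>a)$. By exchangeability, the first sample is a uniformly random half of the pooled points. This is the law of $\sigma$ conditioned on having $N$ ones, an event of probability at least $1/(2\sqrt N)$. ∎

Until the end of A.2, assume $0\le g\le1$, $\tau\in[1/N,1]$ and $K\le N$. Set $L=K\log N$, $\mathcal N=(M^2+1)^K$, and
$$Z(\sigma,\lambda)=\sum_j\varepsilon_jg_j(2p_j^\lambda-1),$$
$$\kappa(\sigma)=\sup_{\lambda,\lambda'}\Big\{\Big|\sum_j\varepsilon_jg_j(p_j^\lambda-p_j^{\lambda'})\Big|-\sum_j\sigma_j(p_j^\lambda-p_j^{\lambda'})^2\Big\}\ge0 .$$

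**Lemma A.2.** *We have $\mathbb Ee^{\kappa/3}\le e\mathcal N^2$. For $0\le t\le M^{-1/2}$, we also have $\mathbb E\sup_\lambda e^{2t|Z(\sigma,\lambda)|}\le C\mathcal N$.*

*Proof.* Round each $p_j^\lambda$ down to a multiple of $1/M$. The rounded vector is determined by the membership of $\lambda\in\mathbb R^K$ in at most $M^2$ halfspaces, so it takes at most $\mathcal N$ values. Rounding changes the expression defining $\kappa$ by at most 3, and changes $Z$ by at most 2.

Swapping $\lambda$ and $\lambda'$ lets us drop the absolute value in $\kappa$. For a fixed $u\in[-1,1]^M$,
$$\sum_j(\varepsilon_jg_ju_j-\sigma_ju_j^2)=\sum_j\varepsilon_j(g_ju_j-u_j^2/2)-\|u\|_2^2/2 .$$
The coefficient of $\varepsilon_j$ is at most $3|u_j|/2$ in absolute value. By Hoeffding's lemma, the exponential moment at $1/3$ is at most $\exp((1/8-1/6)\|u\|_2^2)\le1$. Summing over pairs of rounded vectors gives the first claim. The same lemma bounds the second expectation by $2\mathcal Ne^{4t+2t^2M}$. ∎

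Let $\psi(y)=\sqrt{1+y^2}-1=y^2/(1+\sqrt{1+y^2})$. This function is convex and vanishes at zero.

**Lemma A.3.** *Let $a_j\ge0$ and $\Phi(v)=\sum_ja_j\psi(\langle s_j,v\rangle)$. For every $\nu>0$,*
$$\sum_i\ \sup_{\Phi(v)\le\nu}a_i\psi(\langle s_i,v\rangle)\le2K\nu .$$

*Proof.* Rescale the $a_j$ so that $\nu=1$. Discard the zero weights and work in the span of the remaining $s_j$. Maximize
$$\log\det P-\sum_ja_j\sqrt{1+q_j},\qquad q_j=s_j^\top Ps_j,$$
over positive definite $P$. A maximizer exists, since the sum grows at least like $\|P\|^{1/2}$ and $\log\det P\to-\infty$ at singular matrices. Stationarity gives the first identity below. Multiplying it by $P$ and taking traces gives the second.
$$P^{-1}=\sum_j\frac{a_js_js_j^\top}{2\sqrt{1+q_j}},\qquad \sum_j\frac{a_jq_j}{\sqrt{1+q_j}}\le2K .$$
If $v^\top P^{-1}v=1$, then $\langle s_j,v\rangle^2\le q_j$ for all $j$, and so
$$\Phi(v)\ge\sum_j\frac{a_j\langle s_j,v\rangle^2}{2\sqrt{1+q_j}}=1.$$
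Since $\Phi$ strictly increases along rays, $\Phi(v)\le1$ implies $v^\top P^{-1}v\le1$. The $i$-th supremum is therefore at most $a_i\psi(\sqrt{q_i})\le a_iq_i/\sqrt{1+q_i}$. ∎

**The weighted problem.** Let $r(\lambda)=N\xi\|\lambda\|_1$ on $\{\|\lambda\|_1\le B\}$, and $r=+\infty$ elsewhere. Put $f_j(\lambda)=-\tau\log(1-p_j^\lambda)$. This function is convex with gradient $-p_j^\lambda s_j$. For $w\in[0,1]^M$, define
$$V(w)=\min_\lambda\Big\{\sum_jw_jf_j(\lambda)+r(\lambda)+\frac\tau2\|\lambda\|_2^2\Big\}.$$
At a vertex with $N$ ones, the objective is $N$ times that of (1), up to a constant and the ridge term. We remove the ridge term in A.2.

The minimizer $\lambda(w)$ is unique and continuous in $w$. Hence $V$ is concave and continuously differentiable, with $\partial_jV(w)=f_j(\lambda(w))$. Write $p_j(w)=p_j^{\lambda(w)}$. The optimality condition is
$$\sum_jw_jp_j(w)s_j-\tau\lambda(w)\in\partial r(\lambda(w)). \tag{2}$$

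Suppose $\sigma_i=1$, and obtain $w'$ from $\sigma$ by lowering coordinate $i$. Primes refer to $w'$ and unprimed quantities to $\sigma$. Put $y_j=z_j'-z_j=\langle s_j,\lambda-\lambda'\rangle/\tau$. Concavity of $V$ gives $p_i'\ge p_i$, so $y_i\ge0$. Applying monotonicity of $\partial r$ to (2) gives
$$\sum_{j\ne i}\sigma_j(p_j'-p_j)y_j+\|\lambda'-\lambda\|_2^2\le(p_i-w_i'p_i')y_i\le p_iy_i. \tag{3}$$
The logistic function is increasing and $1/4$-Lipschitz, so $(p_j'-p_j)y_j\ge4(p_j'-p_j)^2$.

**Lemma A.4 (Total self-influence).** *For $\sigma_i=1$, let $\Delta_i=p_i(\sigma-\mathbf e_i)-p_i(\sigma)\ge0$. For every $\sigma$, we have $\sum_{i:\sigma_i=1}\Delta_i\le CL$.*

*Proof.* Define $\Phi$ with the weights $a_j=\sigma_jp_j(1-p_j)$. Fix $i$ with $\Delta_i>0$, and apply (3) with $w_i'=0$. The logarithm of the logistic derivative is 1-Lipschitz. Therefore
$$\sigma_j(p_j'-p_j)y_j\ge a_j|y_j|(1-e^{-|y_j|})\ge\frac{a_jy_j^2}{1+|y_j|}\ge a_j\psi(y_j).$$
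Let $\bar y_i=\min\{y_i,1\}$ and $v_i=(\bar y_i/y_i)(\lambda-\lambda')/\tau$, so that $\langle s_i,v_i\rangle=\bar y_i$. By (3) and convexity of $\psi$, the terms $j\ne i$ of $\Phi(v_i)$ sum to at most $p_i\bar y_i$. The term $j=i$ is also at most $p_i\bar y_i$. Thus
$$\Phi(v_i)\le2p_i\bar y_i .$$
Next, $1-p_i'\ge(1-p_i)e^{-y_i}$ and $\psi(\bar y_i)\ge\bar y_i^2/3$. Hence
$$\Delta_i\le(1-p_i)\bar y_i\le\frac{3a_i\psi(\langle s_i,v_i\rangle)}{p_i\bar y_i}.$$
By Lemma A.3, the indices with $p_i\bar y_i\in(\nu/4,\nu/2]$ contribute at most $24K$ in total. The range $(N^{-5},1]$ is covered by $O(\log N)$ such intervals.

For the remaining indices, use the ridge term in (3). It gives $\tau^2y_i^2/K\le\|\lambda'-\lambda\|_2^2\le p_iy_i$, so $y_i\le N^3p_i$. If $p_i\bar y_i\le N^{-5}$, then $\Delta_i^2\le\bar y_iy_i\le N^{-2}$. These indices contribute at most 2. ∎

For the last lemma, let $F$ be concave and continuously differentiable on $[0,1]^n$, with no partial derivative vanishing at any vertex. Call a vertex a *minimum* if all its inward partial derivatives are positive, and a *maximum* if they are all negative. On each edge, choose a maximizer of $F$ and call it the *peak*. Call the edge a *saddle* if its peak is interior to the edge and the inward derivatives there are nonnegative in all other coordinates.

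**Lemma A.5.** *There is at most one maximum, and $\#\text{minima}\le1+\#\text{saddles}$.*

*Proof.* The function $F$ lies below its tangent planes. A maximum is therefore the unique global maximizer.

For the second claim, order the edges by the value of $F$ at their peaks, breaking ties in a fixed way. Take the minimum spanning tree of the cube graph. It has $2^n-1$ edges, none of which comes last in any cycle.

Consider an edge that has an interior peak and is not a saddle. At its peak, the derivative along the edge is zero and some other inward derivative is negative. These two directions span a square. By the tangent-plane bound, every point of the square off the edge is strictly lower than the peak. So are the edge's endpoints, since their derivatives are nonzero. The edge thus comes last in a four-cycle and is not in the tree.

Now suppose two edges peak at the same vertex. Both inward derivatives there are negative, so the vertex is the strict maximizer on the square they span. The later of the two edges comes last in that four-cycle. Each vertex is therefore the peak of at most one tree edge, and a minimum is the peak of none. It follows that
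$$2^n-1\le(2^n-\#\text{minima})+\#\text{saddles}.\qquad∎$$

### A.2 Complete Proof of Theorem 4.1

The claim is trivial if $K>N$. By splitting $g$ into its positive and negative parts, we may assume $0\le g\le1$. Let $t=c_1/(L+\sqrt N)$, where $c_1\le1/24$ is a small absolute constant. Write
$$Z(\sigma)=Z(\sigma,\lambda(\sigma)),\qquad \Pi_\pm(\sigma,\lambda)=\prod_j\big(1\pm t\varepsilon_jg_j(2p_j^\lambda-1)\big).$$
We have $t^2M\le1$, and $e^{u-u^2}\le1+u\le e^u$ for $|u|\le1/2$. Hence
$$e^{\pm tZ(\sigma,\lambda)-1}\le\Pi_\pm(\sigma,\lambda)\le e^{\pm tZ(\sigma,\lambda)}. \tag{4}$$

**(A random face.)** Independently for each $j$, declare coordinate $j$ free with probability $tg_j$. Otherwise fix it to 0 or 1 with equal probability. Draw independent uniform thresholds $\theta_j\in(0,1)$. On the resulting face of the cube, consider
$$F(w)=V(w)+\tau\sum_{j\text{ free}}w_j\log(1-\theta_j).$$
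The sign of $\partial_jF(w)$ is that of $p_j(w)-\theta_j$, so Lemma A.5 applies almost surely.

For a given vertex $\sigma$ to lie in the face and be a minimum, each coordinate must satisfy one condition, and these conditions are independent. If $\sigma_j=0$, coordinate $j$ must be fixed to 0, or be free with $\theta_j<p_j(\sigma)$. If $\sigma_j=1$, it must be fixed to 1, or be free with $\theta_j>p_j(\sigma)$. In both cases the probability is
$$\tfrac12\big(1-t\varepsilon_jg_j(2p_j(\sigma)-1)\big).$$
The expected number of minima is therefore $\mathbb E_\sigma\Pi_-(\sigma,\lambda(\sigma))$. In the same way, the expected number of maxima is $\mathbb E_\sigma\Pi_+(\sigma,\lambda(\sigma))$. Lemma A.5 and (4) give
$$\mathbb Ee^{tZ(\sigma)}\le e. \tag{5}$$

**(Counting saddles.)** Index each edge by its upper endpoint $\sigma$ and its direction $i$, where $\sigma_i=1$. Its peak is interior exactly when $\theta_i\in(p_i,p_i+\Delta_i)$. Choose as peak the maximizer closest to $\sigma$. This point $w'$ depends only on $\sigma$, $i$ and $\theta=\theta_i$, and it satisfies $p_i(w')=\theta$.

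Given $\theta$, the conditions on the other coordinates are independent. Their probabilities are those computed above, with $p_j(w')$ in place of $p_j(\sigma)$. The missing $i$-th factor is at least $1/4$. Hence
$$\mathbb E\,\#\text{saddles}\le4t\,\mathbb E_\sigma\sum_{i:\sigma_i=1}\int_{p_i}^{p_i+\Delta_i}\Pi_-(\sigma,\lambda(w'))\,d\theta. \tag{6}$$

We compare the integrand with its value at $\sigma$. Since $y_i=\operatorname{logit}\theta-\operatorname{logit}p_i$,
$$p_iy_i\le\log\frac1{1-\theta}+p_i\log\frac1{p_i}\le\log\frac1{1-\theta}+1 .$$
By (3), $\sum_j\sigma_j(p_j'-p_j)^2\le1+p_iy_i/4$. The definition of $\kappa$ then gives
$$|Z(\sigma,\lambda(w'))-Z(\sigma)|\le2\kappa(\sigma)+3+\log\frac1{1-\theta}.$$
By (4), the integrand in (6) is at most $e^{-tZ(\sigma)+2t\kappa+3t}(1-\theta)^{-t}$. Also, $M^t\le e$, so
$$\int_{p_i}^{p_i+\Delta_i}(1-\theta)^{-t}d\theta\le\frac{\Delta_i^{1-t}}{1-t}\le2e\Big(\Delta_i+\frac1M\Big).$$
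Sum over $i$ using Lemma A.4, and apply Lemma A.5 and (4). With $\mathcal Q=\mathbb Ee^{-tZ(\sigma)}$, we obtain
$$\mathcal Q/e\le1+CtL\;\mathbb Ee^{-tZ(\sigma)+2t\kappa}. \tag{7}$$

**(Closing the inequality.)** Let $\kappa_0=18\log\mathcal N=O(L)$. The event $\{\kappa\le\kappa_0\}$ contributes at most $e^{2t\kappa_0}\mathcal Q$ to the expectation in (7). Since $4t\le1/6$, Cauchy–Schwarz and Lemma A.2 bound the remaining contribution by
$$\big(C\mathcal N\cdot e^{-\kappa_0/6}\cdot e\mathcal N^2\big)^{1/2}\le C .$$
As $tL\le c_1$, inequality (7) becomes $\mathcal Q/e\le1+Cc_1(\mathcal Q+1)$. The quantity $\mathcal Q$ is finite, so a small enough $c_1$ gives $\mathcal Q\le C$. Together with (5), this proves
$$\mathbb Ee^{t|Z(\sigma)|}\le C. \tag{8}$$

**(Removing the ridge.)** Suppose $\sigma$ has $N$ ones, and let $\hat\lambda$ solve (1) on the selected points. Then $\sum_j\sigma_j\hat p_js_j\in\partial r(\hat\lambda)$. Comparing with (2) and using monotonicity gives
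$$4\sum_j\sigma_j(\hat p_j-p_j(\sigma))^2\le\langle\lambda(\sigma),\hat\lambda-\lambda(\sigma)\rangle\le B^2 .$$
Consequently,
$$\Big|\sum_j\varepsilon_jg_j\hat p_j\Big|\le\frac12|Z(\sigma)|+\frac12\Big|\sum_j\varepsilon_jg_j\Big|+\kappa(\sigma)+B^2 .$$
By (8), Hoeffding's inequality and Lemma A.2, the right side is at most $C(L+\sqrt N)\log(e/\delta')$ with probability at least $1-\delta'$. Apply Lemma A.1 with $\delta'=\delta/(4\sqrt N)$. ∎

### A.3 Proof of Corollary 4.2

Let $G=\|\mathscr D(\hat h)-\widehat{\mathscr D}(\hat h)\|_\infty$. Theorem 4.1, applied to each of the $K$ scores, gives the first branch of the bound $G\le\Gamma$.

For the second branch we use contraction, as Zhang et al. (2026) do. The linear class $\{\langle s,\lambda\rangle:\|\lambda\|_1\le B\}$ has Rademacher complexity at most $B\sqrt{2\log(2K)/N}$, and $p^\lambda$ is $1/(4\tau)$-Lipschitz in $\langle s,\lambda\rangle$. Symmetrization, contraction, McDiarmid's inequality and a union bound give $G\le C\tau^{-1}\sqrt{\log(2K/\delta)/N}$ with probability at least $1-\delta$.

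Comparing $\hat\lambda$ with $0$ in (1) gives $\xi\|\hat\lambda\|_1\le1+\tau\log2<2$. The norm constraint is therefore inactive, and optimality yields
$$\|\widehat{\mathscr D}(\hat h)\|_\infty\le\xi,\qquad\langle\hat\lambda,\widehat{\mathscr D}(\hat h)\rangle=\xi\|\hat\lambda\|_1.$$
Thus $\mathcal V(\hat h)\le G$. Finally, $\langle\beta^{\hat\lambda},\hat h\rangle\ge\max_y\beta_y^{\hat\lambda}-\tau\log2$ pointwise. For every feasible $h$, it follows that
$$\mathcal R(\hat h)-\mathcal R(h)\le\tau+\langle\hat\lambda,\mathscr D(h)-\mathscr D(\hat h)\rangle\le\tau+BG .\qquad∎$$

### A.4 Proof of Theorem 4.3

In this proof, $z_i(\lambda)=\gamma_i-\langle s_i,\lambda\rangle$. Almost surely, at most $K$ of these $M$ functions vanish at any one $\lambda$. Indeed, any $K+1$ of the vectors $s_i$ are linearly dependent. A common zero would force a nontrivial linear relation among the corresponding $\gamma_i$, which has conditional probability zero.

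Let $\lambda(\sigma)$ be the least-norm minimizer of
$$G_\sigma=\sum_i\sigma_i\ell_\alpha(z_i)+N\xi\|\lambda\|_1.$$
It exists because $G_\sigma$ is nonnegative and polyhedral. Put $p_i(\sigma)=\mathbb I\{z_i(\lambda(\sigma))>0\}$.

Fix $|g|\le1$ and $t\in(0,1/2]$. For independent uniform $U_i\in[0,1]$, let $a_i=\mathbb I\{U_i<(1+tg_i)/2\}$ and $b_i=\mathbb I\{U_i<1/2\}$. Define the convex function
$$G_U=\sum_i\big[a_i(1-\alpha)(z_i)_++b_i\alpha(-z_i)_+\big]+N\xi\|\lambda\|_1 .$$
Let $E_\sigma$ be the event that $a_i=\sigma_i$ whenever $z_i(\lambda(\sigma))\ge0$, and $b_i=\sigma_i$ whenever $z_i(\lambda(\sigma))\le0$.

On $E_\sigma$, the functions $G_U$ and $G_\sigma$ agree near $\lambda(\sigma)$. For a convex function, being the least-norm minimizer is a local property. So $\lambda(\sigma)$ is also the least-norm minimizer of $G_U$. Thus $U$ determines $\lambda(\sigma)$, and then determines $\sigma$. The events $E_\sigma$ are therefore disjoint.

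A coordinate with $z_i\ne0$ meets its condition with probability $(1+t\varepsilon_ig_ip_i)/2$. A coordinate with $z_i=0$ has $p_i=0$ and meets its condition with probability at least $(1-t)/2$. Summing the probabilities of the disjoint events gives
$$\mathbb E_\sigma\prod_i\big(1+t\varepsilon_ig_ip_i(\sigma)\big)\le(1-t)^{-K}\le e^{2tK}.$$
Use $1+u\ge e^{u-u^2}$ and Markov's inequality with $t=\sqrt{\ell/M}$. For $0<\ell\le M/4$ we get
$$\mathbb P_\sigma\Big(\sum_i\varepsilon_ig_ip_i(\sigma)>2K+2\sqrt{M\ell}\Big)\le e^{-\ell},$$
and for larger $\ell$ the event is empty.

Apply this to each score and its negative, and then apply Lemma A.1. With probability at least $1-\delta/2$, every score $g$ satisfies
$$|(\mu-\hat\mu)(g\hat p)|\le2K/N+C\sqrt{\log(KN/\delta)/N}.$$
Hoeffding's inequality controls $\alpha(\mu-\hat\mu)g$ at the same square-root order. Finally, at most $K$ residuals vanish, so optimality gives $|\hat\mu[g(\hat p-\alpha)]|\le\xi+K/N$ for every score $g$. Adding the three bounds proves the theorem. ∎

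## B Proofs for Section 5

### B.1 Notation and Useful Lemmas

Let $d\le N/\log N$ be a power of two. Let $W$ be a $d\times d$ Hadamard matrix whose first row is all ones.

Both instances have $2d$ points $(j,\pm)$, $j\in[d]$, with masses $\mu_\pm\in[\frac1{15d},\frac2{15d}]$ that do not depend on $j$. They have at most four other points, each of mass at least $1/5$. One of these is a point $u$ of mass exactly $1/5$. Write $e_x=\hat\mu(x)/\mu(x)-1$ and $e^\pm=(e_{(j,\pm)})_{j\in[d]}$.

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for large $N$, the following hold together with probability at least $1/3$:*

1. $\max_x|e_x|\le C_0\sqrt{d\log N/N}$;
2. $\|e^\pm\|_2\le C_0d/\sqrt N$ *and* $|\sum_je_j^\pm|\le C_0d/\sqrt N$;
3. $\langle e^\pm,e^\pm-e^\mp\rangle\ge(d^2-C_0)/N$;
4. $e_u\le-1/(2\sqrt N)$.

*Proof.* Bernstein's inequality and a union bound give item 1 with probability at least $0.99$.

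The vector $e^\pm$ averages $N$ independent centered vectors, each of norm $O(d)$ and covariance at most $15d\,I$. Markov's inequality applied to the squares gives item 2 with probability at least $0.99$.

The inner product in item 3 has mean $d/(N\mu_\pm)\ge7d^2/N$. Expand it as a double sum over observations. The diagonal part has variance $O(d^4/N^3)$. The off-diagonal part has variance at most $2N^{-2}$ times the trace of the product of two covariance matrices of norm $O(d)$, which is $O(d^3/N^2)$. With probability at least $0.99$, both inner products are therefore at least $(7d^2-Cd^{3/2})/N\ge(d^2-C_0)/N$.

Finally, $e_u$ has variance $4/N$. By the central limit theorem, the probability of item 4 tends to a limit greater than $0.4$. ∎

**Lemma B.2.** *Let $\pi\in\mathbb R^d$, and suppose $T\ge|a|+\|\pi-a\mathbf 1\|_2$ for some $a\in\mathbb R$. Then there are $\lambda_{k,\pm}\ge0$ with total sum $T$ such that*
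$$\sum_kW_{kj}(\lambda_{k,+}-\lambda_{k,-})=\pi_j\quad\text{for all }j.$$

*Proof.* The required vector of differences is $W\pi/d$. Since $W\mathbf 1=d\,\mathbf e_1$ and $W/\sqrt d$ is orthogonal, its $\ell_1$ norm is at most $|a|+\|\pi-a\mathbf 1\|_2$. Take its positive and negative parts, then add equal amounts to $\lambda_{1,+}$ and $\lambda_{1,-}$ until the total is $T$. ∎

**Lemma B.3.** *Let $N$ be large, let $\tau\le\log^{-2}N$, and suppose every point of $\mathcal X$ occurs in the sample. Suppose a classifier $h^\circ$ and a vector $\lambda$ with $\|\lambda\|_1\le B$ satisfy*
$$\widehat{\mathscr D}(h^\circ)\in\xi\,\partial\|\lambda\|_1,\qquad\max_x\|h^\lambda(x)-h^\circ(x)\|_1\le\zeta:=4e^{-1/(4\tau)}.$$
*Then every solution of (1) satisfies $\max_x\|\hat h(x)-h^\circ(x)\|_1\le1/N$.*

*Proof.* Monotonicity of the subdifferential of the penalty, including the norm constraint, gives $\langle\widehat{\mathscr D}(\hat h)-\widehat{\mathscr D}(h^\circ),\hat\lambda-\lambda\rangle\ge0$. Hence
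$$\hat\mu\langle\hat h-h^\lambda,\beta^{\hat\lambda}-\beta^\lambda\rangle=\langle\widehat{\mathscr D}(h^\lambda)-\widehat{\mathscr D}(\hat h),\hat\lambda-\lambda\rangle\le2B\zeta .$$
The integrand on the left is $\tau$ times the sum of the two Kullback–Leibler divergences between $\hat h$ and $h^\lambda$. By Pinsker's inequality it is at least $\tau\|\hat h-h^\lambda\|_1^2$. Each point has empirical mass at least $1/N$. The distance in the conclusion is therefore at most $\zeta+\sqrt{2BN\zeta/\tau}$, which is at most $1/N$ throughout the stated range of $\tau$. ∎

Below we work on the event of Lemma B.1 and write
$$\chi_j=\frac{e_j^--e_j^+}{1+e_j^+}.$$
Our choices of $d$ will make $\max_x|e_x|$ smaller than a small constant. In particular, every point occurs in the sample, and
$$\chi_j=(e_j^--e_j^+)+e_j^+(e_j^+-e_j^-)+O(|e_j^+|^3+|e_j^-|^3). \tag{9}$$

### B.2 Complete Proof of Theorem 5.1

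**(Instance.)** Let $d$ be the largest power of two not exceeding $\min\{K/2,\ c_2\sqrt N/\tau_0,\ c_2N/\log N\}$, where $c_2$ is a small constant. For $k\in[d]$ and $b\in\{\pm1\}$, define:

| Point | Mass | $\eta_1-\eta_2$ | $s_{k,b}$ |
|---|---|---|---|
| $(j,+)$ | $2/(15d)$ | $0$ | $bW_{kj}$ |
| $(j,-)$ | $1/(15d)$ | $1$ | $-bW_{kj}$ |
| $u$ | $1/5$ | $\xi/2$ | $10\xi$ |
| $v$ | $1/5$ | $\tau_0$ | $0$ |
| $o$ | $2/5$ | $-1$ | $-5\xi-(b/6)\mathbb I\{k=1\}$ |

Each score is centered and bounded by 1.

**(Empirical solution.)** Fix $\tau\le\tau_0$. Set $h^\circ(v)=\operatorname{softmax}(\eta(v)/\tau)$ and
$$h_1^\circ(j,+)=\frac{1+\chi_j}2,\quad h_1^\circ(j,-)=1,\quad h_1^\circ(u)=\frac1{2(1+e_u)},\quad h_1^\circ(o)=0 .$$
The two points of each pair cancel in every empirical constraint, and $u$ contributes $\xi$. So all coordinates of $\widehat{\mathscr D}(h^\circ)$ equal $\xi$.

Put
$$\pi_j=-\tau\operatorname{logit}h_1^\circ(j,+),\qquad T=\frac1{20}-\frac{\tau\operatorname{logit}h_1^\circ(u)}{10\xi}. \tag{10}$$
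For large $N$, $T\in[1/40,1/10]$. By item 2 of Lemma B.1, $\|\pi\|_2\le C\tau_0d/\sqrt N\le1/40$ when $c_2$ is small. Lemma B.2 supplies $\lambda\ge0$ with $\|\lambda\|_1=T$, and (10) makes $h^\lambda=h^\circ$ at $(j,+)$ and at $u$. The two classifiers also agree at $v$. At $(j,-)$ and $o$, the class chosen by $h^\circ$ leads by at least $9/10$. Lemma B.3 therefore applies.

**(Violation.)** The population constraints with $k=1$ have the values
$$\mu(s_{1,b}h_1^\circ)=bS+\frac\xi{1+e_u},\qquad S=\frac1{15d}\sum_j\chi_j .$$
Choose $b$ to be the sign of $S$. By item 4 and Lemma B.3,
$$\mathcal V(\hat h)\ge|S|+\frac\xi{2\sqrt N}-\frac1N\ge|S|+\frac\xi{4\sqrt N}. \tag{11}$$
By (9) and items 1–3,
$$15S\ge\frac dN-\frac C{\sqrt N}-C\sqrt{c_2}\,\frac dN\ge\frac d{2N}-\frac C{\sqrt N}.$$
In (11), replace $|S|$ by a small constant multiple of itself, so that the term $\xi/(4\sqrt N)$ absorbs the negative term. This gives $\mathcal V(\hat h)\ge c(d/N+N^{-1/2})$. The event used does not depend on $\tau$, which proves part 1.

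**(High temperatures.)** If $\tau\ge\tau_0$, then $\hat h_1(v)\le e/(1+e)<3/4$. Changing $\hat h(v)$ to $\mathbf e_1$ leaves every disparity unchanged and lowers the risk by at least $\tau_0/20$. Now mix the result with a constant classifier, giving the latter weight $\mathcal V(\hat h)/(\xi+\mathcal V(\hat h))$. Constant classifiers have zero disparity, so the mixture is feasible. Hence
$$\mathcal R^*\le\mathcal R(\hat h)-\tau_0/20+\mathcal V(\hat h)/\xi,$$
which proves part 2. ∎

### B.3 Complete Proof of Theorem 5.3

**(Instance.)** Choose a large constant $C_1$, and then a small constant $c_2$. Let $d$ be the largest power of two not exceeding $\min\{K/12,\ c_2\sqrt N/\tau_0\}$, so that $d\ge cK$. Set
$$\rho=C_1\big(\tau_0d/\sqrt N\big)^{1/2},\qquad q=1-\rho/2 .$$
The assumption on $\tau_0$ gives $C_1\sqrt{d\log N/N}\le\rho\le C_1\sqrt{c_2}$. We may therefore assume $\max_x|e_x|\le\rho/100$ and $\rho\le\xi/4$.

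The pairs have total mass $1/5$, with $\mu_+=q\mu_-$. Four further points $u,u',v,o$ have mass $1/5$ each. There are two families of scores:

| Point | $\eta$ | $s_{k,b}$ | $s'_{k,b}$ |
|---|---|---|---|
| $(j,+)$ | $(\frac12,\frac12,0)$ | $bW_{kj}$ | $bW_{kj}$ |
| $(j,-)$ | $(\frac12,\frac12,0)$ | $-bW_{kj}$ | $-(1-\rho)bW_{kj}$ |
| $u$ | $(\frac12+\frac\xi4,\,0,\,\frac12-\frac\xi4)$ | $10\xi$ | $-5\xi$ |
| $u'$ | $(0,\,\frac12+\frac\xi4,\,\frac12-\frac\xi4)$ | $-5\xi$ | $10\xi$ |
| $v$ | $(\frac{1+\tau_0}2,\frac{1-\tau_0}2,0)$ | $0$ | $0$ |

Let $\eta(o)=\mathbf e_3$, and choose the value of each score at $o$ to make its mean zero. This value is at most $5\xi+\rho/2\le1$ in absolute value. Imposing parity for all $4d$ scores and all three classes gives $12d\le K$ constraints.

**(Empirical solution.)** Fix $\tau\le\tau_0$ and let $Q_j=\hat\mu(j,+)/\hat\mu(j,-)=q/(1+\chi_j)$. On the pairs, define
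$$h_1^\circ(j,-)=\frac12+\frac{Q_j-q}\rho,\qquad h_1^\circ(j,+)=\frac{h_1^\circ(j,-)}{Q_j},$$
and give the remaining probability to class 2. Both values lie in $[1/4,3/4]$. Direct substitution gives
$$Q_jh_1^\circ(j,+)=h_1^\circ(j,-),\qquad Q_jh_2^\circ(j,+)=(1-\rho)h_2^\circ(j,-). \tag{12}$$
Put $h_1^\circ(u)=1/(2(1+e_u))$ and $h_2^\circ(u')=1/(2(1+e_{u'}))$, with the remaining probability on class 3. Let $h^\circ(o)=\mathbf e_3$ and $h^\circ(v)=\operatorname{softmax}(\eta(v)/\tau)$.

By (12), for all $k$ and $b$,
$$\hat\mu(s_{k,b}h_1^\circ)=\hat\mu(s_{k,b}'h_2^\circ)=\xi.$$
The same identities show that $\hat\mu(s_{k,b}h_2^\circ)$ and $\hat\mu(s_{k,b}'h_1^\circ)$ are within $\rho$ of $-\xi/2$. Each score has empirical mean at most $\max_x|e_x|\le\rho$ in absolute value, so the class-3 constraints are within $2\rho$ of $-\xi/2$. Thus $h^\circ$ is empirically feasible.

**(Multipliers.)** We place nonnegative multipliers on the two tight families and zero on all other constraints. Let $l_j^\pm=\operatorname{logit}h_1^\circ(j,\pm)$. The two families must produce vectors $\pi$ and $\pi'$, in the sense of Lemma B.2, with
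$$\pi'-\pi=\tau l^+,\qquad \pi-(1-\rho)\pi'=\tau l^- .$$
The solution is $\pi'=\tau(l^++l^-)/\rho$ and $\pi=\pi'-\tau l^+$.

When $Q_j=q$, we have $l_j^-=0$ and $l_j^+=\operatorname{logit}(1/(2q))=O(\rho)$. In general, $l_j^\pm$ differs from these values by $O((|e_j^+|+|e_j^-|)/\rho)$. Each of $\pi$ and $\pi'$ is therefore a constant vector with entries $O(\tau)$, plus a vector of Euclidean norm
$$O\Big(\frac{\tau_0d}{\rho^2\sqrt N}\Big)=O(C_1^{-2}).$$
Define $T$ as in (10), and define $T'$ in the same way from $h_2^\circ(u')$. Both lie in $[1/40,1/10]$. For large $C_1$ and $N$, Lemma B.2 applies to $(\pi,T)$ and to $(\pi',T')$.

The resulting $\lambda$ satisfies $\widehat{\mathscr D}(h^\circ)\in\xi\,\partial\|\lambda\|_1$. At every point, $h^\lambda$ has the same odds as $h^\circ$ among the classes that $h^\circ$ uses. Each coordinate of $\beta^\lambda$ is within $1/10$ of the corresponding coordinate of $\eta$, so every unused class trails by at least $1/4$. Lemma B.3 applies. The class-3 multipliers are zero, so it also applies when the class-3 constraints are dropped.

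**(Violation.)** As before, $\mu(s_{1,b}h_1^\circ)=bS+\xi/(1+e_u)$, and (11) holds. Using $Q_j-q=-Q_j\chi_j$, we now have
$$S=\mu_-\sum_jh_1^\circ(j,-)\Big(\frac q{Q_j}-1\Big)=\frac{\mu_-}2\sum_j\chi_j-\frac{\mu_-}\rho\sum_jQ_j\chi_j^2 .$$
By (9) and item 2, the first term is $O(N^{-1/2}+d/N)$. Adding the two inequalities in item 3 gives $\|e^+-e^-\|_2^2\ge2(d^2-C_0)/N$. Since $\rho\ge N^{-1/2}$, the second term has absolute value at least $cd/(N\rho)-C/\sqrt N$. The constants in these two estimates are absolute. For small $c_2$, the parameter $\rho$ is small enough that
$$|S|\ge\frac{cd}{2N\rho}-\frac C{\sqrt N}.$$
Combining this with (11) as in B.2 gives
$$\mathcal V(\hat h)\ge\frac{c\,d}{N\rho}\ge c'\sqrt{\frac K{\tau_0N^{3/2}}}.$$
The high-temperature argument of B.2 applies unchanged, since again $\hat h_1(v)<3/4$ for $\tau\ge\tau_0$. ∎
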